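# Approximation Thresholds for Minimum-Load k-Facility Location with Unsplittable Demands and Existing Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimum-load $k$-facility location (ML$k$FL), one opens $k$ facilities in a metric space and assigns clients to them so as to minimize the largest total connection cost at a facility. We study the problem when clients have unsplittable demands, and when the $k$ new facilities, all of unit speed, join a set of existing facilities with arbitrary speeds. Serving a client costs its demand times its distance from the facility, divided by the facility's speed.

Our main result is that the approximation threshold of this problem in general metrics is $\Theta(\log\log n/\log\log\log n)$. We give a deterministic polynomial-time algorithm with this ratio that opens at most $k$ facilities, and we prove that a sufficiently small constant multiple of the ratio is *NP*-hard to achieve. The lower bound uses both unequal demands and existing facilities of unequal speeds.

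We also determine the complexity of approximation schemes on trees, with no existing facilities and with polynomially bounded integer demands and edge lengths. For every fixed $\epsilon>0$ there is a $(1+\epsilon)$-approximation running in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis, time $n^{o(\log n)}$ is impossible for some fixed $\epsilon>0$, even on caterpillars.

## 1 Introduction

Most facility-location problems measure a solution by the costs that the clients see. In *minimum-load $k$-facility location* (ML$k$FL), each facility pays for serving its own clients, and the largest payment is to be minimized. The problem was introduced as min-max star cover by Even et al. [12] and Arkin et al. [3].

Ahmadian et al. [1] gave a PTAS on line metrics and a quasi-PTAS on tree metrics. They also showed that the configuration LP and a natural local search both fail, even on the line. They asked for a good approximation in general metrics that respects the bound $k$, and for a PTAS on trees. For general metrics, the best polynomial-time ratio that we know of in the literature is $O(k)$ [1, 4, 16].

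In [1], a client either has unit demand or may split its demand among facilities. We consider both questions when each demand must be served by a single facility. We also allow the new facilities to be added to a network that is already in operation, as in conditional location problems [19].

Thus client $j$ has a demand $w_j$, facility $i$ has a speed $s_i$, and assigning $j$ to $i$ adds $w_jd(i,j)/s_i$ to the load of $i$. Existing facilities have arbitrary speeds and do not count towards $k$. Candidates for the new facilities all have speed 1. We call this problem *weighted* ML$k$FL.

**Our results.** We determine the approximability of weighted ML$k$FL in general metrics up to a constant factor.

- There is a deterministic polynomial-time $O(\log\log n/\log\log\log n)$-approximation algorithm (Theorem 3.1).
- For some constant $c>0$, it is *NP*-hard to achieve the ratio $c\log\log n/\log\log\log n$ (Theorem 5.1).

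The threshold is governed by the number $\kappa$ of different magnitudes among the demands. The algorithm has ratio $O(\log\kappa/\log\log\kappa)$ as $\kappa$ grows, and this is tight for all large constants $\kappa$. The ratio is constant when $\kappa$ is bounded, which includes the unit-demand problem of [1]. The hard instances contain existing facilities, and we do not know whether the ratio is optimal without them.

For trees we assume that there are no existing facilities, and that demands and edge lengths are polynomially bounded integers. We give a $(1+\epsilon)$-approximation in time $n^{O_\epsilon(\log n)}$ (Theorem 4.1). Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor for every sufficiently small fixed $\epsilon$ (Theorem 5.4). So, assuming ETH, the question about a PTAS for trees has a negative answer once demands are unsplittable.

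**Our techniques.** The natural LP yields a set of facilities with small loads, but this set may have more than $k$ members. The surplus comes from regions to which the LP gives slightly less than one facility. Closing the facility of such a region releases all of its clients, although the LP has paid to move only a small fraction of them. This is what happens in the integrality-gap example of [1].

We add inequalities that describe where these clients go *conditioned on* their region having no open facility. A counting argument shows that, for enough regions, the released clients place only a constant load on each other region. The inequalities depend on the fractional point, so we generate them within the ellipsoid method.

It remains to close enough facilities without overloading the others. We do not need to bound the congestion at every facility. Clients of one region with similar demands are interchangeable, so it suffices that each demand class keeps half of its destinations. Only $O(\log n)$ classes matter in any one region, and a union bound over these gives the ratio.

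For the matching lower bound, we turn label cover into a packing problem and represent each packing constraint by a group of existing facilities. The triangle inequality would ordinarily let clients escape to the facilities of a nearby constraint. We prevent this by giving nearby constraints different speeds. A slower facility cannot take even one of the clients, and faster facilities are too few to take many. A gap of $\Lambda$ needs $2^{O(\Lambda\log\Lambda)}$ speeds, and the instance size is exponential in that number.

On trees, demands allow each of $\Theta(\log n)$ distance scales to carry an exact counter of $\Theta(\log n)$ bits along a path. This accounts for both the upper and the lower bound.

**Related work.** For unit demands, Gamlath and Grinberg [14] obtain load $O(1/\epsilon^2)$ times the optimum using $(1+\epsilon)k$ facilities. Bandyapadhyay et al. [4] give approximation algorithms whose running time is exponential in $k$. Herold et al. [16] place the problem in a family of clustering objectives defined by norms. If the open facilities are fixed, our problem is a case of scheduling on unrelated machines and has a 2-approximation [24]. Asymmetric $k$-center is another location problem with a slowly growing threshold, namely $\Theta(\log^*n)$ [9].

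Several of our tools are borrowed. The clustering step follows Charikar et al. [8], and the bounded-degree choice of backup centers is similar to a construction of Byrka et al. [7]. Generating cuts from a failed rounding, and conditioning an LP on local openings, have both been used for capacitated problems [2, 11]. Our rounding uses alterations [5] and pessimistic estimators [21].

Reductions from label cover to congestion problems appear in [10, 23]. Speed classes of geometrically growing size are used for hardness of scheduling in [6]. Our lower bound for trees combines the encoding of satisfiability by few equations [13] with exactly filled machines, as in the hardness proofs for interval restrictions [18].

## 2 Problem definition

An instance consists of a set $\mathcal F$ of *candidates*, a set $\mathcal E$ of *existing facilities*, a set $\mathcal C$ of clients, a metric $d$ on these $n$ points, and an integer $k$. Points may be colocated. Client $j$ has demand $w_j>0$. Facility $i$ has speed $s_i>0$, with $s_i=1$ for all $i\in\mathcal F$. Put
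$$p_{ij}=w_j\,d(i,j)/s_i .$$

A solution opens a set $S\subseteq\mathcal F$ with $|S|\le k$ and assigns each client to one facility of $S\cup\mathcal E$. The *load* of $i$ is the sum of $p_{ij}$ over its clients, and the *cost* of the solution is the maximum load. We assume that a solution exists, and write $L^{opt}$ for the minimum cost.

Logarithms are to base 2. The *magnitude* of client $j$ is $\lfloor\log w_j\rfloor$. Let $\kappa$ be the smaller of $\lceil\log n\rceil+1$ and the number of distinct magnitudes. Define
$$\rho=1+\lceil\log\kappa\rceil,\qquad \alpha(\kappa)=\frac{\rho}{\log(1+\rho)} .$$
Then $\alpha(\kappa)=\Theta(\log\kappa/\log\log\kappa)$ for large $\kappa$, and always $\alpha(\kappa)=O(\log\log n/\log\log\log n)$.

We use the following rounding theorem.

**Theorem 2.1 (Shmoys and Tardos [24])** *Let $x$ be a fractional assignment of the clients to a fixed set of facilities, with $\sum_jp_{ij}x_{ij}\le T$ for every $i$. One can find in polynomial time an integral assignment in the support of $x$ with maximum load at most $T+\max\{p_{ij}:0<x_{ij}<1\}$.*

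## 3 An approximation algorithm for general metrics

**Theorem 3.1** *Weighted* ML$k$FL *has a deterministic polynomial-time $O(\alpha(\kappa))$-approximation algorithm. In particular, it can be approximated within $O(\log\log n/\log\log\log n)$.*

The theorem follows from a version in which the cost is guessed.

**Theorem 3.2** *Given $B>0$, one can in polynomial time either conclude that $L^{opt}>B$ or find a solution of cost $O(\alpha(\kappa))\cdot B$.*

**Proof of Theorem 3.1 :** We have $L^{opt}=0$ exactly when at most $k$ client locations lack an existing facility and each of them has a candidate. Otherwise $L^{opt}$ lies between the smallest positive $p_{ij}$ and $n\max p_{ij}$. Start with $B$ at the lower end and double it until Theorem 3.2 returns a solution. At that point $B\le 2L^{opt}$. ■

The rest of this section proves Theorem 3.2. We scale distances so that $B=1$.

### 3.1 A preliminary set of facilities

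Consider the following relaxation, in which $i$ ranges over $\mathcal F\cup\mathcal E$.
$$
\begin{aligned}
&\sum_i x_{ij}=1\quad\forall j, \qquad \sum_j p_{ij}x_{ij}\le y_i\quad\forall i,\qquad y(\mathcal F)\le k,\\
&0\le x_{ij}\le y_i\le1\quad\forall i,j,\qquad y_i=1\quad\forall i\in\mathcal E,\qquad x_{ij}=0\ \text{ if } p_{ij}>1 .
\end{aligned}\tag{P}
$$
Fix a feasible point $(x,y)$.

Call a client $j$ *active* if $\sum_{i\in\mathcal E}x_{ij}<1/16$. For an active client, let $R_j$ be the least radius such that the candidates within distance $R_j$ serve at least $7/8$ of $j$. By minimality,
$$\sum_{i\in\mathcal F:\ d(i,j)\ge R_j}x_{ij}>\frac1{16}. \tag{1}$$
If no client is active, we scale the assignments to $\mathcal E$ by at most 16 and apply Theorem 2.1. So assume that some client is active.

**Centers and cells.** Scan the active clients in nondecreasing order of $R_j$. Make $j$ a *center* unless there is already a center within distance $2R_j$. Then every active $j$ is within $2R_j$ of a center, and distinct centers satisfy
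$$d(u,v)>2\max\{R_u,R_v\}. \tag{2}$$

Assign each candidate to a nearest center. The candidates assigned to $v$ form its *cell* $V_v$. By (2), $V_v$ contains all candidates within distance $R_v$ of $v$, so
$$\sum_{i\in V_v}x_{iv}\ge 7/8. \tag{3}$$

Call $v$ *small* if $y(V_v)<2$ and *large* otherwise. Put $n_v=1$ for small $v$ and $n_v=\lfloor y(V_v)/2\rfloor$ for large $v$. In both cases $y(V_v)<4n_v$.

List $V_v$ as $i_1,i_2,\dots$ in nondecreasing order of distance from $v$. Put $i_1,\dots,i_{n_v}$ into a set $S_0$, and write $f_v=i_1$. Note that $d(v,f_v)\le R_v$. Define
$$\pi(i_h)=i_{1+\lfloor (y_{i_1}+\dots+y_{i_{h-1}})/4\rfloor},$$
and let $\pi(i)=i$ for $i\in\mathcal E$. We call $\pi^{-1}(f)$ the *bundle* of $f$.

**Lemma 3.3** *If $i\in V_v$, then $\pi(i)\in S_0\cap V_v$ and $d(\pi(i),v)\le d(i,v)$. Every bundle has $y$-value at most 5. Moreover,*
$$|S_0|-k\ \le\ \sum_{v\text{ small}}\bigl(1-y(V_v)\bigr)-\frac12\sum_{v\text{ large}}y(V_v). \tag{4}$$

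**Proof :** The sum in the definition of $\pi(i_h)$ is at most $h-1$ and is less than $4n_v$. So the index of $\pi(i_h)$ is at most $\min\{h,n_v\}$.

The members of a bundle in $V_v$ are consecutive in the list, and their preceding sums lie in an interval of length 4. The last member adds at most 1.

For (4), subtract $k\ge\sum_vy(V_v)$ from $|S_0|\le\sum_{v\text{ small}}1+\sum_{v\text{ large}}y(V_v)/2$. ■

**Cores.** Let $d_v$ be the distance from $v$ to the nearest other center, with $d_v=\infty$ if there is none. The *core* $K_v$ is the set of active clients within distance $d_v/4$ of $v$. Cores are disjoint, and $v\in K_v$.

A facility $i$ is *near* $v$ if $d(i,v)<d_v/2$, and *far* from $v$ otherwise. A facility is near at most one center. A candidate $i\in V_u$ with $u\ne v$ is far from $v$, since $d_v\le d(u,v)\le2d(i,v)$. By the triangle inequality,
$$\tfrac12d(i,v)\le d(i,j)\le\tfrac32d(i,v)\qquad\text{if } j\in K_v\text{ and } i\text{ is far from }v. \tag{5}$$

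### 3.2 Valid inequalities for closing facilities

We will remove from $S_0$ the facilities $f_v$ of some small centers. For each small $v$, introduce a variable $z_v$, which indicates that its cell has no open facility and that its core can be served elsewhere. Introduce also variables $a_{ij}$, for $j\in K_v$ and $i\notin V_v$, which describe that service. All other $a_{ij}$ are zero.

Let (Q) be the following system, in which $v$ ranges over the small centers in (7) and (8).
$$0\le a_{ij}\le x_{ij}\qquad\forall i,j \tag{6}$$
$$\sum_{i}a_{ij}=z_v\qquad\forall v,\ \forall j\in K_v \tag{7}$$
$$\sum_{i\in\pi^{-1}(f)}\ \sum_{j\in K_v}p_{ij}a_{ij}\le2z_v\qquad\forall v,\ \forall f\in S_0\cup\mathcal E \tag{8}$$
$$\sum_{v\text{ small}}z_v\ \ge\ \sum_{v\text{ small}}\bigl(1-y(V_v)\bigr)-\frac12\sum_{v\text{ large}}y(V_v). \tag{9}$$

**Lemma 3.4** *Keep the cells, cores, bundles and the labels "small" and "large" fixed. If $(x,y)$ is replaced in* (Q) *by the incidence vector $(x^*,y^*)$ of any solution of cost at most 1, then* (Q) *is feasible.*

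**Proof :** Let $o_u=y^*(V_u)$ be the number of open facilities in $V_u$. Say that $u$ *blocks* $v$ if the clients of $K_v$ place total load more than 2 on the facilities of $V_u$.

The total load on $V_u$ is at most $o_u$, and cores are disjoint. So $u$ blocks no center if $o_u=0$, and blocks fewer than $o_u/2$ centers otherwise. In the latter case it blocks at most $o_u-1$ centers.

For every small unblocked $v$ with $o_v=0$, set $z_v=1$ and $a_{ij}=x^*_{ij}$ for $j\in K_v$. Set all other variables to zero. Then (6) and (7) hold. So does (8), because a bundle is either contained in one cell or is a single existing facility. Finally,
$$\sum_vz_v\ \ge\ \bigl|\{v\text{ small}:o_v=0\}\bigr|-\sum_{u\text{ small},\ o_u\ge1}(o_u-1)-\sum_{u\text{ large}}\frac{o_u}2,$$
which is (9). ■

**Lemma 3.5** *In polynomial time, we can either conclude that $L^{opt}>1$, or find a feasible point $(x,y)$ of* (P) *together with a solution $(z,a)$ of the system* (Q) *built from it.*

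**Proof :** Let $H$ be the convex hull of the incidence vectors of the solutions of cost at most 1. Run the ellipsoid method for testing whether $H$ is empty [15]. Given a query point $(x,y)$, return a violated constraint of (P) if there is one. Otherwise build (Q), and stop if it is feasible. (If no client is active, (Q) is empty and we stop.)

Suppose that (Q) is infeasible. Write it as $M(z,a)\le r(x,y)$, where $r$ is affine. By Farkas' lemma, some extreme ray $\mu$ of the cone $\{\mu\ge0:\mu^TM=0\}$ has $\mu^Tr(x,y)<0$. By Lemma 3.4, the inequality $\mu^Tr(\cdot)\ge0$ is valid for $H$, and we return it. The coefficients of $M$ and $r$ are constants or values $p_{ij}$. So this inequality has size polynomial in the input, independently of the query point.

Until we stop, our answers are those of a separation oracle for $H$. Hence, after polynomially many steps, we have either stopped or learned that $H$ is empty. ■

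From now on, fix $(x,y,z,a)$ as given by Lemma 3.5. Taking $j=v$ in (7) and using (3) and (6) gives the first inequality below. The second follows from (4) and (9).
$$z_v\le\frac18,\qquad \sum_vz_v\ge|S_0|-k. \tag{10}$$

### 3.3 Choosing the facilities to close

Let $Z$ be the set of small centers with $z_v>0$. For $v\in Z$ and $f\in S_0\cup\mathcal E$, define
$$\ell_{vf}=\frac1{z_v}\sum_{i\in\pi^{-1}(f)}\ \sum_{j\in K_v}p_{ij}a_{ij}.$$
This is the load that closing $v$ places on the bundle of $f$. By (8), and by (6), (P) and Lemma 3.3,
$$\ell_{vf}\le2,\qquad\sum_{v\in Z}z_v\ell_{vf}\le5. \tag{11}$$

For $j\in K_v$, the numbers $a_{ij}/z_v$ form a probability distribution on facilities. Call $j$ *local* if this distribution has mass at least $1/2$ on the facilities near $v$. The near facilities in its support are all existing facilities.

Otherwise call $j$ *remote*, and let $\beta_j$ be the distribution conditioned on the far facilities. Then
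$$\beta_j(i)\le2a_{ij}/z_v. \tag{12}$$

Let $e^*$ be the largest magnitude of a remote client of $K_v$. A remote client of $K_v$ is *tiny* if its magnitude is less than $e^*-\lceil\log n\rceil$. Each tiny client has demand at most $2^{e^*}/n$, so together they have demand at most $2^{e^*}$.

Partition the other remote clients of $K_v$ by magnitude into a family $\mathcal T_v$ of *classes*. There are at most $\kappa$ classes. For a class $T$, let $\beta_T$ be the average of $\beta_j$ over $j\in T$.

We next give each center $v$ a *backup* $b(v)\ne v$. Each center chooses a nearest other center. If $v_1,v_2,\dots$ are the centers that choose $u$, in nondecreasing order of distance from $u$, put $b(v_1)=u$ and $b(v_h)=v_{h-1}$ for $h>1$. Then
$$d(v,b(v))\le2d_v,\quad\text{and each center is the backup of at most two centers.} \tag{13}$$
If there is only one center, it has no backup, and all conditions on $b(v)$ below are void.

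Put $\lambda=22\,\alpha(\kappa)+2$.

**Lemma 3.6** *One can find in polynomial time a set $D\subseteq Z$ with the following properties, where a facility $i$ is called* good *if $\sum_{u\in D}\ell_{u,\pi(i)}\le\lambda$.*

1. *$|D|\ge|S_0|-k$.*
2. *If $v\in D$, then $b(v)\notin D$.*
3. *If $v\in D$ and $T\in\mathcal T_v$, then $\beta_T$ has mass at least $1/2$ on good facilities.*

**Proof :** Take a variable $X_v$ for each $v\in Z$, and put $X_u=0$ for all other centers. Let $\Theta=2^{11\rho}$, and define
$$W_{vf}(X)=\prod_{u\in Z\setminus\{v\}}\Bigl(1+\frac{\rho\,\ell_{uf}}2X_u\Bigr),$$
$$\Phi(X)=\sum_{v\in Z}X_v\Bigl(1-X_{b(v)}-\frac2\Theta\sum_{T\in\mathcal T_v}\sum_i\beta_T(i)\,W_{v,\pi(i)}(X)\Bigr).$$
The factor multiplying $X_v$ does not involve $X_v$, so $\Phi$ is multilinear. It can be evaluated in polynomial time.

Consider the point $X=2z$. By (10), $X_{b(v)}\le1/4$. By (11), $W_{vf}\le e^{5\rho}\le2^{8\rho}$. Since $\kappa\le2^{\rho-1}$ and $\rho\ge1$, the last term in the bracket is at most $2\kappa\,2^{8\rho}/\Theta\le1/4$. Hence
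$$\Phi(2z)\ge\sum_vz_v\ge|S_0|-k .$$
By multilinearity, we can move the coordinates to 0 or 1, one at a time, without decreasing $\Phi$. Let $X$ be the resulting vector, and let $D$ be the set of centers whose summand in $\Phi(X)$ is positive.

Each summand is at most 1, which gives property 1. If $v\in D$, then $X_v=1$ and $X_{b(v)}=0$, which gives property 2.

For property 3, let $v\in D$ and $T\in\mathcal T_v$. Then $\sum_i\beta_T(i)W_{v,\pi(i)}(X)<\Theta/2$. By Markov's inequality, $\beta_T$ has mass at least $1/2$ on facilities $i$ with $W_{v,\pi(i)}(X)<\Theta$.

Fix such an $i$, and let $f=\pi(i)$. Since $(1+\rho)^t\le1+\rho t$ for $t\in[0,1]$, we have
$$\sum_{u\ne v}X_u\ell_{uf}\ \le\ \frac{2\log\Theta}{\log(1+\rho)}=22\,\alpha(\kappa).$$
Adding $\ell_{vf}\le2$ shows that $i$ is good. ■

We open $S=S_0\setminus\{f_v:v\in D\}$. By property 1, $|S|\le k$.

### 3.4 Assigning the clients

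We first assign the clients to facilities that need not be open. We then move each bundle to an open facility.

**Lemma 3.7** *One can compute a fractional assignment $\hat x$ of all clients such that:*

1. *$p_{ij}\le6$ whenever $\hat x_{ij}>0$;*
2. *the total load on each bundle is at most $84+36\lambda$;*
3. *if $\hat x_{ij}>0$ and $i\in V_u$, then $j$ is active and $d(i,u)\le3d(i,j)$; if moreover $u\in D$, then $j\notin K_u$.*

**Proof :** There are four cases.

*Case (1): $j$ is not active.* Restrict its assignment in $x$ to $\mathcal E$ and rescale, by a factor of at most 16.

*Case (2): $j$ is active and lies in no core $K_v$ with $v\in D$.* Restrict its assignment to the candidates with $d(i,j)\ge R_j$ and rescale. By (1), the factor is at most 16. Some center is within $2R_j$ of $j$. So if such a candidate $i$ lies in $V_u$, then $d(i,u)\le d(i,j)+2R_j\le3d(i,j)$.

Cases (1) and (2) together put load at most $16\cdot5=80$ on a bundle.

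*Case (3): $j$ is a local client of $K_v$, with $v\in D$.* Use the distribution $a_{ij}/z_v$ conditioned on the facilities near $v$. An existing facility $i$ is near at most one center $v$, so it receives load at most $2\ell_{vi}\le4$ in this way.

In these three cases, $\hat x$ is supported on pairs with $p_{ij}\le1$.

*Case (4): $j$ is a remote client of $K_v$, with $v\in D$.* If $j$ is in class $T$, use $\beta_T$ conditioned on the good facilities. If $j$ is tiny, do the same with the class of magnitude $e^*$. By Lemma 3.6, $\hat x_{ij}\le2\beta_T(i)$.

Let $i$ be far from $v$. By (5), $p_{ij}\le6p_{ij'}$ for all $j,j'\in T$. Using (12), the load that $T$ puts on $i$ is at most
$$\sum_{j\in T}p_{ij}\cdot\frac2{|T|}\sum_{j'\in T}\beta_{j'}(i)\ \le\ 12\sum_{j'\in T}p_{ij'}\beta_{j'}(i)\ \le\ \frac{24}{z_v}\sum_{j'\in T}p_{ij'}a_{ij'} .$$
The sum of $p_{ij}$ over the tiny clients is at most $3p_{ij'}$ for every $j'$ in the class of magnitude $e^*$. So the tiny clients add at most half of the above bound for that class.

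In total, the remote clients of $K_v$ put load at most $36\ell_{vf}$ on the bundle of $f$. Only good facilities are used, so the sum over $v\in D$ is at most $36\lambda$. This proves property 2.

If $\hat x_{ij}>0$ in Case (4), then $a_{ij'}>0$ for some $j'$ in the class used by $j$. Hence $p_{ij}\le6p_{ij'}\le6$. If also $i\in V_u$, then $u\neq v$, so $j\notin K_u$. Finally, $d(i,u)\le d(i,v)\le2d(i,j)$ by (5). ■

**Proof of Theorem 3.2 :** Leave the assignments to existing facilities unchanged. Consider $\hat x_{ij}>0$ with $i\in V_u$.

If $u\notin D$, move this assignment to $\pi(i)\in S$. By Lemmas 3.3 and 3.7,
$$d(\pi(i),j)\le d(i,j)+2d(i,u)\le7d(i,j).$$

If $u\in D$, then $j$ is active and lies outside $K_u$. Therefore $d_u<4d(j,u)\le16d(i,j)$. In particular $d_u$ is finite, so $u$ has a backup $b=b(u)$. Move the assignment to $f_b$, which is open because $b\notin D$. By (2) and (13), $d(b,f_b)\le R_b\le d(u,b)/2\le d_u$. Hence
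$$d(f_b,j)\le d(j,u)+3d_u\le52\,d(i,j).$$

The cell of a small center is a single bundle. So, by (13), each open facility receives at most three bundles. We now have a fractional assignment to $S\cup\mathcal E$ with loads at most $3\cdot52\,(84+36\lambda)$, and with $p_{ij}\le312$ on its support. Theorem 2.1 gives an integral assignment of cost $O(\lambda)=O(\alpha(\kappa))$. ■

## 4 Tree metrics

In this section and in Section 5.2, there are no existing facilities, the metric is given by a tree, and $n$ also counts the vertices of the tree. As in [1], we treat expensive connections integrally and cheap ones fractionally.

**Theorem 4.1** *Fix $\epsilon>0$. On trees with no existing facilities, and with integer demands and edge lengths at most $\Delta$, weighted* ML$k$FL *has a $(1+\epsilon)$-approximation algorithm running in time $n^{O_\epsilon(\log(n\Delta))}$.*

**Proof :** It suffices to obtain the ratio $1+O(\epsilon)$ when $1/\epsilon$ is an integer. The case $L^{opt}=0$ is handled as before. Otherwise we try all integers $B$ with $1\le B\le n^2\Delta^2$.

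A *radius* is a number $r=\frac{\epsilon}{n\Delta}(1+\epsilon)^q$ with $q=0,1,\dots$, up to the first such number that exceeds $n\Delta$. There are $O_\epsilon(\log(n\Delta))$ radii.

Root the tree. For a radius $r$, replace the depth $t$ of every vertex by $\lfloor t/(\epsilon r)\rfloor$. The differences of the new depths are nonnegative integer edge lengths, and they define a distance $h_r$. A distance in a tree is the sum of two depths minus twice a third, so $|\epsilon r\,h_r(i,j)-d(i,j)|<2\epsilon r$. With $H=1/\epsilon+2$, we get
$$d(i,j)\le r\ \Longrightarrow\ h_r(i,j)\le H\ \Longrightarrow\ d(i,j)\le(1+4\epsilon)r. \tag{14}$$

**Token solutions.** In a *token solution*, each client $j$ chooses a radius $r$ and emits tokens of that radius.

- If $w_jr>\epsilon B$, it emits one token, whose weight is $w_jr$ rounded up to a multiple of $\epsilon^2B$.
- Otherwise it emits $\lceil w_jrn/(\epsilon B)\rceil\le n$ tokens, each of weight $\epsilon B/n$.

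Each token of radius $r$ travels an $h_r$-distance of at most $H$ to an open facility. At most $k$ facilities are open, and each receives total weight at most $(1+6\epsilon)B$.

A solution of cost at most $B$ gives a token solution. Each client chooses the smallest radius that is at least its connection distance, and sends all its tokens to its facility. The sum of $w_jr$ at a facility is at most $(1+\epsilon)B+\epsilon\le(1+2\epsilon)B$. After rounding, the weight is at most $(1+\epsilon)(1+2\epsilon)B+\epsilon B\le(1+6\epsilon)B$.

Conversely, given a token solution, assign each client to facilities in proportion to its tokens. By (14), every load is at most $(1+4\epsilon)(1+6\epsilon)B$, and every strictly fractional pair has $p_{ij}\le(1+4\epsilon)\epsilon B$. Theorem 2.1 gives a solution of cost $(1+O(\epsilon))B$.

**The dynamic program.** By adding edges of length zero, make the tree binary, with every client and candidate at a leaf of its own. The *type* of a token consists of its radius, its weight, and the $h_r$-distance it has travelled so far. There are $O_\epsilon(\log(n\Delta))$ types.

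The *state* of an edge lists, for each direction and type, how many tokens enter the edge. Each count is at most $n^2$, so there are $n^{O_\epsilon(\log(n\Delta))}$ states. We impose the following local conditions.

- A client leaf emits the tokens of one radius and receives none.
- A candidate leaf emits nothing. It receives weight at most $(1+6\epsilon)B$ if it is open, and nothing otherwise.
- Crossing an edge adds its $h_r$-length to the distance travelled, which may not exceed $H$.
- At every other vertex, the tokens of each type are conserved.

Token solutions satisfy these conditions. Conversely, by flow decomposition, any states satisfying them route all tokens to open facilities within the allowed distance.

For each edge and state, compute the minimum number of open facilities below the edge, by trying all states of its child edges. This decides whether a token solution exists, and finds one, within the stated time. ■

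## 5 Hardness results

### 5.1 General metrics

**Theorem 5.1** *There is a constant $c>0$ such that it is NP-hard to approximate weighted* ML$k$FL *within $c\log\log n/\log\log\log n$. For every sufficiently large constant $\kappa$, it is NP-hard to approximate it within $c\log\kappa/\log\log\kappa$ on instances with at most $\kappa$ distinct demands.*

A label-cover instance has a bipartite graph $G=(U,V,E)$ without isolated vertices, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies the edge $e=uv$ if $\phi_e(\sigma_u)=\sigma_v$. We use the theorem of Moshkovitz and Raz, in the form that includes degree bounds (see also [22]).

**Theorem 5.2 (Moshkovitz and Raz [20])** *There is a constant $c_0$ with the following property. Given a 3-CNF formula of size $m$ and a number $\gamma\in(0,1/2]$, which may depend on $m$, one can construct a label-cover instance in time $\mathrm{poly}(m,2^{\gamma^{-c_0}})$ such that:*

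- *all vertices of $U$ have the same degree;*
- *all degrees and $|\Sigma_V|$ are at most $\gamma^{-c_0}$, and $|\Sigma_U|\le2^{\gamma^{-c_0}}$;*
- *if the formula is satisfiable, some labeling satisfies all edges;*
- *otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.*

Fix an integer $\Lambda\ge2$, put $h=2\Lambda$, and apply Theorem 5.2 with $\gamma=1/(4h^2)$. Let $N=|U|$, and let $\delta$ be the maximum degree of $G$.

An *item* is a pair $(u,\sigma)\in U\times\Sigma_U$. A *test* is a multiset of items, located at a vertex of $G$. The tests are as follows.

- At each $u\in U$ there is one test, which contains all items $(u,\sigma)$.
- At each $v\in V$ there is one test for every sequence $(e_1,\tau_1),\dots,(e_h,\tau_h)$, where the $e_q$ are edges at $v$ and the $\tau_q\in\Sigma_V$ are pairwise distinct. It contains $(u,\sigma)$ once for each $q$ such that $e_q$ is incident to $u$ and $\phi_{e_q}(\sigma)=\tau_q$.

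Each vertex has at most $\mu=(\delta|\Sigma_V|)^h$ tests. Since $|V|\le\delta N$, there are at most $2\delta\mu N$ tests in all.

**Lemma 5.3** *If the formula is satisfiable, some set of $N$ items has at most one occurrence in each test. Otherwise, every set of at least $N/2$ items has at least $h$ occurrences in some test.*

**Proof :** Given a satisfying labeling, take the items $(u,\sigma_u)$. In a test at $v$, only an index $q$ with $\tau_q=\sigma_v$ contributes an occurrence. There is at most one such index, and it contributes one item.

Now suppose that a set $I$ of at least $N/2$ items has fewer than $h$ occurrences in each test. The tests at $U$ show that at least $N/(2h)$ vertices $u$ have an item in $I$. Label each of them according to one such item.

At any $v\in V$, the edges from labeled vertices project to fewer than $h$ distinct labels. Otherwise some test at $v$ would have $h$ occurrences. Give $v$ the most frequent of these labels. This satisfies at least a $1/h$ fraction of the edges at labeled vertices of $U$. That is at least a $1/(2h^2)>\gamma$ fraction of all edges, so the formula is satisfiable. ■

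**Proof of Theorem 5.1 :** Color the tests greedily so that distinct tests at distance at most $\Lambda+2$ in $G$ have different colors. This uses colors $1,\dots,\chi$, where $\chi=\mu(\delta+1)^{\Lambda+2}$. Put
$$A=8\Lambda\delta\mu,\qquad s_t=A^{\chi+1-t},\qquad m_t=A^{2t}\qquad(1\le t\le\chi).$$
From one color to the next, $s_t$ falls by a factor $A$, while $m_ts_t$ grows by a factor $A$.

**The instance.** Attach to $G$ a new leaf for each item $(u,\sigma)$, adjacent to $u$. Use the shortest-path metric with unit edge lengths, truncated at $\Lambda+3$.

- Put one candidate at each item's leaf, and let $k$ be the number of items minus $N$.
- For each test of color $t$, put $m_t$ existing facilities of speed $s_t$ at its vertex.
- For each occurrence of an item in a test of color $t$, put $m_t$ clients of demand $s_t$ at the item's leaf. We say that these clients *belong* to that test and have color $t$.

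**Completeness.** Suppose that the formula is satisfiable. Open all candidates except those of the $N$ items from Lemma 5.3. Clients at an open candidate are served there at no cost. The remaining clients that belong to a test come from at most one occurrence, so we can match them to the facilities of that test. Each travels distance at most 2, so the cost is at most 2.

**Soundness.** Suppose that some solution has cost at most $\Lambda$. Call an item *closed* if its candidate is not open. There are at least $N$ closed items, and we consider only their clients. Each such client travels distance at least 1.

Take a client of color $t$. On a candidate, or on a facility of a color greater than $t$, it would create load at least $A>\Lambda$. The test to which it belongs is within distance 2. So every other test of color $t$ is at distance more than $\Lambda$ from the client, and is also unavailable. The client is therefore served by its own test or by a test of smaller color.

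Give each client of color $t$ a *mass* of $1/m_t$, so that each occurrence has total mass 1. The mass per unit of demand is then $1/(m_ts_t)$. The facilities of a test of color $t'$ receive total demand at most $\Lambda m_{t'}s_{t'}$ from closed items. Hence they receive

- mass at most $\Lambda$ from clients that belong to the test, and
- mass at most $\Lambda/A$ from clients that belong to other tests.

The total mass served away from its own test is thus at most $2\delta\mu N\cdot\Lambda/A=N/4$.

Discard every closed item that sends mass at least $1/2$ away in this manner. At most $N/2$ items are discarded, so at least $N/2$ remain. Each occurrence of a remaining item sends mass more than $1/2$ to its own test. So each test has fewer than $2\Lambda=h$ occurrences of remaining items. By Lemma 5.3, the formula is satisfiable.

**Size.** We have shown that $L^{opt}\le2$ for satisfiable formulas and $L^{opt}>\Lambda$ for unsatisfiable ones. Since $\delta$ and $|\Sigma_V|$ are $\Lambda^{O(1)}$, each of $\mu$, $\chi$ and $A$ is $2^{O(\Lambda\log\Lambda)}$. So is $\log(A^{2\chi})$. The construction takes time polynomial in $m$, $2^{\Lambda^{O(1)}}$ and $A^{2\chi}$.

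Take $\Lambda=\lfloor c_1\log\log m/\log\log\log m\rfloor$ for a small constant $c_1>0$. For large $m$, both $A^{2\chi}$ and $2^{\Lambda^{O(1)}}$ are at most $m$. The reduction then runs in polynomial time, and $n\le m^{O(1)}$. The gap $\Lambda/2$ is $\Omega(\log\log n/\log\log\log n)$.

For the second statement, note that there are at most $\chi\le2^{O(\Lambda\log\Lambda)}$ distinct demands. So a constant $\Lambda=\Omega(\log\kappa/\log\log\kappa)$ ensures $\chi\le\kappa$. ■

### 5.2 Tree metrics

We use ETH in the following form [17]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

**Theorem 5.4** *There is a constant $\epsilon_0>0$ such that, under ETH, weighted* ML$k$FL *on trees has no $(1+\epsilon_0)$-approximation algorithm running in time $n^{o(\log n)}$. This holds on caterpillars with no existing facilities, with $k=|\mathcal F|$, and with integer demands and edge lengths of value $O(n)$.*

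We first arrange a system of equations along a line.

**Lemma 5.5** *A 3-CNF formula with $m$ clauses can be converted in time $2^{O(\sqrt m)}$ into a system of equations over 0/1 variables that is solvable exactly when the formula is satisfiable. With $L=\lceil2\sqrt m\,\rceil$, the system has the following properties.*

1. *Each equation $e$ requires exactly $b_e$ of $n_e$ literals, on distinct variables, to be true, where $0\le b_e\le n_e$.*
2. *Each variable has a* position*, which is a positive integer at most $2^{O(L)}$.*
3. *Each equation has a* level *$t\in\{0,\dots,L\}$. The positions of its variables are multiples of $2^t$ and differ by at most $2^{t+1}$.*
4. *For each position, at most four equations involve variables at that position.*

**Proof :** Use a 0/1 variable for each literal, with equations $x+\bar x=1$. For each clause, write $\ell_1+\ell_2+\ell_3+s+s'=3$ with two new variables $s,s'$. This gives at most $4m$ equations in $O(m)$ variables, and every left side is at most 5.

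Split the equations into $L$ groups of at most $L$. Combine the equations of each group by reading them as digits in base 6. No carries occur, so we get an equivalent system of $L$ equations. In each, the right side and the sum of the coefficients are less than $N=6^L$.

Replace every variable by $N$ consecutive copies that are required to be equal. Replace a coefficient $a$ by the sum of the first $a$ copies. Calling the copies $\xi_1,\dots,\xi_T$, the system becomes
$$\sum_{\tau=1}^TA_{t\tau}\xi_\tau=r_t\quad(0\le t<L),\qquad A_{t\tau}\in\{0,1\},$$
together with some equalities $\xi_\tau=\xi_{\tau+1}$.

We use the positions $1,\dots,T2^L$. For $0\le t\le L$, put a variable $\xi_{\tau,t}$ at position $(\tau-1)2^L+2^t$. For $t<L$, impose $\xi_{\tau,t}=\xi_{\tau,t+1}$ at level $t$. Express each required equality as $\xi_{\tau,L}=\xi_{\tau+1,L}$, at level $L$.

For $t<L$, let $x_1<\dots<x_J$ be the positions that are odd multiples of $2^t$. Put $N$ further variables at each $x_q$, and let $\sigma_q$ denote their sum, with $\sigma_0=0$. At level $t$, impose
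$$\sigma_q=\begin{cases}\sigma_{q-1}+A_{t\tau}\,\xi_{\tau,t}&\text{if }x_q=(\tau-1)2^L+2^t\text{ for some }\tau,\\ \sigma_{q-1}&\text{otherwise,}\end{cases}$$
and $\sigma_J=r_t$. These equations compute the partial sums of the $t$-th equation, all of which lie in $[0,N]$. So solvability is preserved.

Every equation has coefficients $\pm1$, and so takes the form in property 1 after some variables are complemented. A position not divisible by $2^L$ meets at most two equations on partial sums and two equalities. A position divisible by $2^L$ meets at most three equalities. Properties 2 and 3 hold by construction. ■

**Proof of Theorem 5.4 :** Take the system from Lemma 5.5, and order its equations by nondecreasing level. Let $x_e$ be the smallest position used by equation $e$.

**Colors.** Color the equations in reverse order. An equation $e$ of level $t$ gets a color $c(e)$ that is not used by any later equation having a variable within distance $2^{t+5}$ of position $x_e$. Later equations use only multiples of $2^t$, and there are at most 65 such positions in this range. So 260 colors suffice.

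Equations that share a variable get different colors. Let $\Gamma_v$ be the set of colors of the equations containing the variable $v$.

Let $\Omega$ consist of two symbols $\mathsf a,\mathsf s$ and of three symbols $c^+,c^-,c^*$ for each color $c$. Identify these 782 symbols with binary digits. Each subset of $\Omega$ is then an integer, and $\Omega$ itself is $Q=2^{782}-1$.

**The tree.** Let $P$ be the least power of two that is at least the number of variables at any position, and let $M=2^{L+5}P$. The spine of the caterpillar is a path with unit edges. Give the variables at position $x$ distinct spine vertices among $xP,\dots,xP+P-1$. Put two candidates at the vertex of each variable, and let $k=|\mathcal F|$.

Each client has a *signature* $g\subseteq\Omega$, a *foot* $y$ on the spine, and a demand $w$ that divides $M$. It sits at a leaf joined to $y$ by an edge of length $gM/w$. Its cost at a facility $i$ is therefore
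$$gM+w\,d(y,i).$$
We call the second term its *travel cost*.

Each variable $v$ has four clients of demand $M$, with foot at the vertex of $v$.

- The *positive anchor* has signature $\Omega\setminus(\{\mathsf s\}\cup\{c^+,c^*:c\in\Gamma_v\})$.
- The *negative anchor* has signature $\Omega\setminus(\{\mathsf s\}\cup\{c^-,c^*:c\in\Gamma_v\})$.
- For $\beta\in\{0,1\}$, *selector* $\beta$ has a signature consisting of $\mathsf s$ and of the symbols $c(e)^*$ for the equations $e$ in which the literal of $v$ is false when $v=\beta$.

An equation $e$ of level $t$ and color $c$ has $2n_e$ clients of demand $2^{L-t}$, with foot $x_eP$.

- Of its $n_e$ *positive* clients, $b_e$ have signature $\{c^+,c^*\}$ and the rest have $\{c^+\}$.
- Of its $n_e$ *negative* clients, $n_e-b_e$ have signature $\{c^-,c^*\}$ and the rest have $\{c^-\}$.

Every symbol occurs in exactly $|\mathcal F|$ signatures, that is, twice per variable. This is clear for $\mathsf a$ and $\mathsf s$. If $c\notin\Gamma_v$, each of $c^+,c^-,c^*$ occurs in both anchors of $v$. If $c\in\Gamma_v$, each occurs once among the four clients of $v$, and the equation of color $c$ containing $v$ supplies one more occurrence for each of its variables.

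**Completeness.** Take a solution of the system, and let $v$ have value $\beta$. Give the first facility of $v$ the positive anchor and selector $\beta$. Also give it one positive client from each equation containing $v$, chosen to contain $c^*$ exactly when the literal of $v$ is true.

Give the second facility the negative anchor and the other selector. Also give it one negative client from each such equation, chosen to contain $c^*$ exactly when the literal is false.

Since the equations hold, this uses every client exactly once. The signatures at each facility partition $\Omega$. Anchors and selectors have no travel cost. Each of the at most four equation clients has travel cost at most $2^{L-t}\cdot2^{t+2}P=M/8$. So the cost is at most $(Q+\frac12)M$.

**Soundness.** Suppose that a solution has cost less than $(Q+1)M$. Then the signatures at each facility sum to at most $Q$. Their total over all facilities is $Q|\mathcal F|$, so each sum equals $Q$. It follows that every travel cost is less than $M$.

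Integers that sum to $Q$ have at least 782 binary ones in total, with equality only if no carry occurs. All signatures together have exactly $782|\mathcal F|$ ones. So the signatures at each facility partition $\Omega$.

Anchors and selectors have demand $M$, so they are served at their own feet. Hence each of the two facilities of $v$ has one anchor and one selector of $v$. Call the one with the positive anchor $i_v$. It has exactly one positive client of each color in $\Gamma_v$, and no other equation clients. The other facility has no positive equation clients.

We claim that the positive clients of $e$ are served by the facilities $i_v$ with $v$ in $e$, one each. We use induction on the order of the equations.

Let $e$ have level $t$. A positive client of $e$ goes to some $i_v$, where $v$ lies in an equation $e'$ of color $c(e)$. Its travel cost is less than $M$, so the position of $v$ is within $2^{t+5}$ of $x_e$. By the coloring rule, $e'$ is not later than $e$. If $e'$ were earlier, then by induction the only positive client of this color at $i_v$ would be a client of $e'$. So $e'=e$. There are $n_e$ clients and $n_e$ such facilities, which proves the claim.

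Give $v$ the value of the selector at $i_v$. The client of $e$ at $i_v$ contains $c(e)^*$ exactly when the selector does not, that is, exactly when the literal of $v$ in $e$ is true. So $e$ has exactly $b_e$ true literals, and the system is solved.

**Size.** The ratio between the two costs is $(Q+1)/(Q+\frac12)>1+\epsilon_0$ for $\epsilon_0=2^{-783}$. The spine has at least $2^LP$ vertices, so all demands and lengths are at most $QM=O(n)$. Finally, $n=2^{O(\sqrt m)}$. A $(1+\epsilon_0)$-approximation in time $n^{o(\log n)}$ would thus decide satisfiability in time $2^{o(m)}$. ■

## 6 Conclusion

We have shown that minimum-load $k$-facility location, with unsplittable demands and existing facilities of arbitrary speeds, has approximation threshold $\Theta(\log\log n/\log\log\log n)$. On trees with polynomially bounded data and no existing facilities, approximation schemes with exponent $O(\log n)$ exist, and under ETH this order of exponent cannot be improved.

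Three questions remain.

- Is there a constant-factor approximation for arbitrary demands when there are no existing facilities? Theorem 5.1 does not apply to that case.
- What ratio is possible if the candidates also have different speeds? Our algorithm moves clients between candidates, and so relies on their speeds being equal.
- Is there a PTAS on the line with unsplittable demands? In Theorem 5.4 all facilities lie on a line, but the proof needs the clients to lie off it.
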